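# Optimal Learning with Fredholm Kernels under the Noise Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Fredholm kernels were introduced to let unlabeled data suppress input noise. We ask how they compare with the best possible learner. In our model a clean point is observed through noise, and its binary label is an arbitrary, possibly random, function of the clean point.

For every known noise law and every known, finitely supported clean distribution, clipped ridge regression with one Fredholm kernel attains the minimax square risk up to a universal constant. Its inner kernel maximizes a log-determinant and uses no labels. A second Fredholm kernel attains the minimax excess classification error $\varepsilon$ up to a factor $O(\sqrt{\log(1/\varepsilon)})$. If the learner knows only the joint law of $m$ noisy copies of a point, the best general guarantee is the cube root of the optimal square risk, for every fixed $m\ge2$.

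When the noise has a known density, the regression result extends to arbitrary clean distributions. For standard Gaussian noise in $\mathbb R^D$, unlabeled data can reduce the number of labels needed from exponential in $D$ to a constant. Exponentially many unlabeled points are then necessary.

## 1 Introduction

A kernel method works well only if its kernel suits the data, and unlabeled data are a natural source of such a kernel. Que, Belkin and Wang [1] proposed the Fredholm kernel, which averages an "inner" kernel over unlabeled points with weights supplied by an "outer" kernel. They motivated it by the *noise assumption*, under which part of the variation in the inputs is irrelevant to the label. For a Gaussian on a subspace with orthogonal Gaussian noise, they proved that Fredholm kernel entries estimate the clean entries with reduced variance.

This leaves the questions about learning open. How many labels does a given noisy distribution require? Does a Fredholm kernel achieve that number, or can a method that learns features from the labels do much better? What must the unlabeled data reveal?

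We answer these questions in the worst case over labelings of the clean points. The contributions are as follows.

(1) For each known noise law and known, finitely supported clean distribution, we determine the minimax square risk $R^*$ with $l$ labels up to a universal constant. It is $d/l$, where $d$ is the effective dimension of an optimized Fredholm kernel, and that kernel attains it (Theorem 2). In the same setting we determine the minimax excess classification error up to the square root of its own logarithm (Theorem 6).

(2) We find the price of not knowing the noise. The law of two noisy copies of a point suffices for risk $O((R^*)^{1/3})$ whenever the clean distribution is finitely supported. No fixed number of copies improves the exponent $1/3$ (Theorem 7).

(3) For known noise densities, we extend the regression guarantee to arbitrary clean distributions and finite unlabeled samples (Theorem 8). For standard Gaussian noise and clean points of norm at most $\sqrt D$, it holds with $e^{O_l(D)}$ noisy unlabeled points. On some such distributions the Fredholm learner has risk $O(1/l)$, while every supervised learner needs $e^{\Omega_l(D)}$ labels to get below risk $1/2$ (Theorem 9).

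**Related work.** Upper bounds for Fredholm regression under capacity and approximation conditions are proved in [2], and upper bounds for spectral methods with noisy covariates in [3]. Work on contrastive learning [4, 5, 6] studies the operator defined by two views of a point. Its top eigenfunctions are optimal for approximating certain classes defined by quadratic constraints [5, 6]. We instead compare with all learners over all bounded labelings, and Theorem 7 shows that this operator is then insufficient.

In Gaussian observation models, linear estimators are optimal up to a constant on ellipsoids and boxes [7]. The closest results to Theorems 2 and 6 are those of Juditsky and Nemirovski [8, 9]. They cover linear images of a cube, but lose a logarithm that grows with the dimension of the cube. Here that dimension is the number of clean points, which is unbounded. The bounds of Neykov [10] for type-2 bodies also lose logarithms.

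Separations between supervised and semi-supervised learning are known under manifold and density assumptions [11, 12], and for erased inputs with clean unlabeled data [13]. Theorem 9 needs only Gaussian noise, and its positive part holds for every labeling. Borrowed techniques are credited where they are used.

## 2 Fredholm Kernels with an Optimized Inner Kernel

Let $\mu$ put masses $\mu_j>0$ on centers $z_1,\dots,z_N$. Let the outer kernel $k(\cdot,z)$ be a probability density for each $z$, with respect to a $\sigma$-finite measure. Define
$$p(x)=\sum_j k(x,z_j)\mu_j,\qquad q_j(x)=\frac{k(x,z_j)\mu_j}{p(x)},\qquad Qf(x)=q(x)^Tf\quad(f\in\mathbb R^N).$$
Where $p(x)=0$, set $q(x)=\mu$. We write $\|\cdot\|$ for the norm of $L^2(p)$ and $|\cdot|$ for the Euclidean norm.

An inner kernel is a matrix $\Sigma\succeq0$. The normalized Fredholm kernel of [1] is then
$$k_\Sigma(x,x')=q(x)^T\Sigma\, q(x').$$
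Given $l$ labeled points, *clipped ridge regression* with features $\phi$ computes
$$\hat\theta=\arg\min_\theta\sum_{i=1}^l(\theta^T\phi(X_i)-Y_i)^2+|\theta|^2$$
and predicts $\hat\theta^T\phi(x)$ truncated to $[-1,1]$. With $\phi=\Sigma^{1/2}q$ this is the normalized algorithm of [1] with regularization parameter $1/l$, followed by clipping.

**The choice of inner kernel.** Let $M=\mathbb E_p\,q(X)q(X)^T$ and $A=(lM)^{1/2}$, so that $|Af|^2=l\|Qf\|^2$. Let $\mathcal C=\{\Sigma\succeq0:\Sigma_{jj}=1\text{ for all }j\}$. We choose $\Sigma\in\mathcal C$ to maximize the concave function
$$F(\Sigma)=\log\det(I+A\Sigma A)=\sum_i\log(1+l\lambda_i),\tag{1}$$
where the $\lambda_i$ are the eigenvalues of $k_\Sigma$ on $L^2(p)$. This is the infomax objective [14]. It also describes channel capacity under per-antenna power constraints [15].

We call clipped ridge regression with this kernel the *Fredholm learner*. Write $F^*$ for the maximum of (1), and define the *Fredholm dimension* at the maximizer by
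$$d=\sum_i\frac{l\lambda_i}{1+l\lambda_i}.$$
Strict concavity in $A\Sigma A$ shows that $d$ does not depend on the maximizer chosen.

The optimality conditions resemble the Kiefer–Wolfowitz theorem [16]. For a maximizer $\Sigma$, put
$$B=\Sigma^{1/2},\qquad L=AB,\qquad G=A(I+LL^T)^{-1}A.$$
Completing the square gives
$$f^TGf=\min_\theta\big\{l\|Qf-QB\theta\|^2+|\theta|^2\big\}.\tag{2}$$

**Proposition 1.** *There is a matrix $W=\operatorname{diag}(w_1,\dots,w_N)$ with $W\succeq G$, $\operatorname{tr}W=d$ and $WB=GB$. Moreover $1/2\le d\le l$.*

Proofs not given in the text are in the appendix.

## 3 The Noise Assumption and Minimax Risk

**The noise assumption.** A clean point $Z\sim\mu$ is observed as $X\sim k(\cdot,Z)$. The label $Y\in\{-1,1\}$ is independent of $X$ given $Z$. The *labeling* $f(z)=\mathbb E[Y\mid Z=z]$ is an arbitrary measurable function with values in $[-1,1]$.

This keeps the premise of [1] that the noise says nothing about the label. It drops the requirements that the noise be Gaussian, small, or orthogonal to the signal. Our centers are clean points, whereas those of [1] are noisy points. Section 4.4 shows how to obtain centers from noisy data when the noise is Gaussian.

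Call the model $(\mu,k)$ *finite* if $\mu$ has finite support. The noise laws of a finite model are arbitrary, since finitely many laws always have densities with respect to a common measure. The regression function $\eta(x)=\mathbb E[Y\mid X=x]$ is then $Qf$.

**The benchmark.** For a learner $\mathcal A$ that maps $l$ independent copies of $(X,Y)$ to a function $\hat\eta$, define
$$R(\mathcal A)=\sup_f\mathbb E\|\hat\eta-\eta\|^2,\qquad R^*=\inf_{\mathcal A}R(\mathcal A).$$
The infimum includes all learners designed for this particular $(\mu,k)$, with unlimited computation. We may assume $|\hat\eta|\le1$. Define $\mathcal E(\mathcal A)$ and $\mathcal E^*$ in the same way from the excess error $\frac12\mathbb E(|\eta(X)|-\hat c(X)\eta(X))$ of a classifier $\hat c$.

**Connection to smoothness.** Since labelings are arbitrary, $R^*$ is near $1$ if $X$ determines $Z$ and $\mu$ is spread over far more than $l$ points. Smoothness can be imposed within the same model. Suppose $f(z)=\mathbb E[g(Z')\mid Z=z]$ for a fixed smoothing kernel and some $|g|\le1$. Then $(X,Y)$ has the law obtained by taking $Z'$ as the clean point.

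## 4 Theoretical Results

As in [1], we first assume unlimited unlabeled data. Finite samples are treated in Section 4.4.

### 4.1 Regression

**Theorem 2.** *For every finite model and every $l\ge1$, the Fredholm learner $\mathcal A_F$ built from that model satisfies*
$$\frac{d}{35\,l}\le R^*\le R(\mathcal A_F)\le\frac{9d}{l}.$$

**Remark.** The ratio $315$ is independent of the distribution, the noise, the ambient dimension, $N$ and $l$. So in the worst case over labelings, learning features from labels gains at most a constant on any one model. The convex program (1) has $O(N^2)$ variables, but $N$ can be very large.

The proof uses three lemmas. The first bounds the risk of ridge regression.

**Lemma 3.** *Let $\phi$ be square integrable, with $M_\phi=\mathbb E\,\phi\phi^T$. For every $\theta$, clipped ridge regression satisfies*
$$\mathbb E\|\hat\eta-\eta\|^2\le\|\theta^T\phi-\eta\|^2+\frac{|\theta|^2}{l}+\frac8l\operatorname{tr}\big[lM_\phi(I+lM_\phi)^{-1}\big].$$

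For the lower bound one would like to draw $f$ from $N(0,\Sigma)$. Scaling this vector into $[-1,1]^N$ can cost a factor $\log N$ in the risk. We instead apply $\psi=2\Phi-1$ to each coordinate, where $\Phi$ is the standard normal distribution function. The optimality conditions ensure that little information is lost. Information is measured in nats.

**Lemma 4.** *Let $\xi,\zeta$ be independent standard Gaussian vectors in $\mathbb R^N$. Put $f=\psi(B\xi)$ and $O=cAf+\zeta$, where $c>0$. Then*
$$I(f;O)\ge\frac{F^*}2+\frac d2\log\frac{2c^2}{\pi e}.$$

**Lemma 5.** *Let $f$ be any random vector in $[-1,1]^N$, and let $\mathcal D$ consist of $l$ examples with labeling $f/\sqrt3$. Then $I(f;\mathcal D)\le F^*/2$.*

The quantity $F^*$ can be much larger than $d$, so it matters that it has the same coefficient in both lemmas.

*Proof of Theorem 2.* Every labeling satisfies $f^TGf\le f^TWf\le d$. Apply Lemma 3 with $\phi=Bq$. By (2), the first two terms sum to at most $d/l$ for the best $\theta$. The last term is $8d/l$.

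For the lower bound, take $f$ and $O$ from Lemma 4 with $c^2=\pi e^2/2$. Generate $\mathcal D$ as in Lemma 5, independently of $\zeta$. The information carried by a Gaussian channel with unit noise is at most half the total variance of its input. Hence
$$\frac{F^*+d}2\le I(f;O)\le I(f;\mathcal D)+I(f;O\mid\mathcal D)\le\frac{F^*}2+\frac{c^2l}2\,\mathbb E\big\|Qf-\mathbb E[Qf\mid\mathcal D]\big\|^2.$$
The Bayes risk for $\eta=Qf/\sqrt3$ is therefore at least $d/(3c^2l)\ge d/(35l)$. ∎

### 4.2 Classification

Classification calls for a different inner kernel. For $\Sigma\in\mathcal C$ define
$$\bar\Sigma=(I+l\Sigma M)^{-1}\Sigma,\qquad s_\Sigma(x)=\big(k_{\bar\Sigma}(x,x)+1/l\big)^{1/2},\qquad v=\max_{\Sigma\in\mathcal C}\mathbb E\,s_\Sigma(X).$$
The matrix $\bar\Sigma$ is symmetric, and $0\preceq\bar\Sigma\preceq\Sigma$.

**Theorem 6.** *For every finite model and every $l\ge1$, let $\Sigma$ attain $v$. The classifier $\mathcal A_C$ given by $\hat c(x)=\operatorname{sign}\sum_iY_i\,k_{\bar\Sigma}(x,X_i)$ satisfies*
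$$\frac{v}{255\sqrt{\log(30/v)}}\le\mathcal E^*\le\mathcal E(\mathcal A_C)\le v.$$
*In particular, $\mathcal E(\mathcal A_C)\le255\,\mathcal E^*\sqrt{\log(30/\mathcal E^*)}$.*

**Remark.** The loss depends only on the attainable accuracy. We do not know whether another kernel classifier avoids it.

### 4.3 Unknown Noise

When the noise law is unknown, one can try to learn it from repeated measurements, or views, of the same point. The *$m$-view law* is the joint law of $m$ observations that are independent given $Z$. We give the learner this law exactly, and no other information about the model.

**Theorem 7.** *(a) There is a learner that uses only the two-view law and the $l$ labeled examples, and has risk at most $86\,(R^*)^{1/3}$ on every finite model.*

*(b) For every $m\ge2$ there is $c_m>0$ with the following property. For every $l$, there is a family of finite models that share one $m$-view law and all have $R^*\le28/l$. Any single learner has risk at least $c_m\,l^{-1/3}$ on some member of the family.*

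The learner in (a) is spectral. Define $T$ on $L^2(p)$ by $\langle g,Th\rangle=\mathbb E\,g(X)h(X')$, where $X,X'$ are two views. Its kernel is the Fredholm kernel with inner kernel $\operatorname{diag}(1/\mu_j)$. Choose a set $\Omega$ and an integer $t\ge0$ that come within $1/l$ of minimizing
$$p(\Omega^c)+\lambda_{t+1}(1_\Omega T1_\Omega)+8t/l.\tag{3}$$
Then run clipped ridge regression on the top $t$ orthonormal eigenfunctions of $1_\Omega T1_\Omega$, omitting any with eigenvalue zero. We make no claim that (3) can be minimized efficiently.

**Remark.** Part (b) applies to every contrastive or graph-based method that sees a bounded number of views per point, however much unlabeled data it has. It allows arbitrary fine-tuning on the labels.

### 4.4 Finitely Many Unlabeled Points

**Problem setup.** Now $\mu$ is arbitrary and unknown, and the noise has a known, jointly measurable density $k$. Write $Ph(z)=\mathbb E[h(X)\mid Z=z]$, and define
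$$\Delta(\mu,\nu)=\sup_{|h|\le1}\Big|\int|Ph|\,d\mu-\int|Ph|\,d\nu\Big|.$$
From the unlabeled data we form a finitely supported estimate $\nu$. Let $\mathcal A_\nu$ be the Fredholm learner of the model $(\nu,k)$. Risks are evaluated under $\mu$.

**Theorem 8.** *For all such $\mu$ and $\nu$, we have $R^*\ge1/(70l)$ and*
$$R(\mathcal A_\nu)\le315R^*+5700\,l\,\Delta(\mu,\nu).$$

*(a) If $\nu$ is the empirical measure of $u$ clean points, then for every $a>0$,*
$$\mathbb E\Delta\le4\sqrt{a/u}+2\Pr\big(k(X,Z)>a\,p(X)\big).$$

*(b) Suppose the noise is $N(0,I_D)$ and $|Z|\le r\sqrt D$, with $r$ known. From $u$ noisy unlabeled points one can construct $\nu$ with $\mathbb E\Delta\le5/l^2$, provided $\log u\ge Cl^4D\log(2l+r)$. Here $C$ is universal.*

By (a), $\Delta$ can be made arbitrarily small. So for every $\mu$, some Fredholm kernel has risk at most $316R^*$. In (b), the expected risk is within a universal constant of $R^*$.

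We have not optimized the dependence of $u$ on $l$. The next theorem shows that, for large fixed $l$, the exponential dependence on $D$ is necessary.

**Theorem 9.** *Let the noise be $N(0,I_D)$. For every $l$ there is $c>0$ such that, for all large $D$, some family of finitely supported distributions on $\{|z|\le\sqrt D\}$ has both of these properties.*

*(i) Every member has $R^*\le19/l$.*

*(ii) Any learner that is not told the member and receives at most $e^{cD}$ examples, labeled or not, has square risk at least $1/2$ on some member and labeling. Any such classifier has excess error at least $1/4$ on some member and labeling. This remains true if the clean training points are revealed.*

**Remark.** By Theorem 8(b), on this family the Fredholm learner reaches risk $O(1/l)$ for every labeling, using $l$ labels and noisy unlabeled data. A supervised learner needs exponentially many labels.

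The construction uses random codes at a rate just above capacity. Each of many blocks is decodable with small probability, and any decoded block reveals one shared bit. That bit is almost always visible, while no other bounded function of the clean point can be predicted much better than from the bit alone.

## A Proofs

### A.1 Proof of Proposition 1

The gradient of $F$ at $\Sigma$ is $G$. Thus $\Sigma$ maximizes $\operatorname{tr}(G\Sigma')$ over $\Sigma'\in\mathcal C$, with value $\operatorname{tr}(G\Sigma)=d$. The dual program minimizes $\operatorname{tr}W$ over diagonal $W\succeq G$. Both programs are strictly feasible, so some such $W$ has trace $d$. Then $\operatorname{tr}(B^T(W-G)B)=0$, which forces $(W-G)B=0$.

The rows $b_j$ of $B$ are unit vectors, so $|Bq(x)|\le1$. This gives $d\le l\sum_i\lambda_i\le l$. It also gives $|QB\theta|\le|\theta|$ pointwise. Since $Q\mathbf 1=1$, equation (2) yields
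$$d\ge\mathbf 1^TG\mathbf 1\ge\min_{t\ge0}\{l(1-t)_+^2+t^2\}=\frac l{l+1}\ge\frac12.\qquad∎$$

### A.2 Proof of Lemma 3

We adapt the leave-one-out argument used for truncated least squares in [17]. Draw $n=l+1$ examples and fit unclipped ridge regression to all of them. Let $r_i$ be the residuals, and let $h_i=\phi_i^T(I+\sum_j\phi_j\phi_j^T)^{-1}\phi_i\in[0,1)$, where $\phi_i=\phi(X_i)$.

By the Sherman–Morrison formula, the fit that omits example $i$ has residual $r_i/(1-h_i)$ there. After clipping, its residual $e_i$ satisfies $|e_i|\le\min\{2,|r_i|/(1-h_i)\}$. Hence
$$e_i^2=(1-h_i)^2e_i^2+(2h_i-h_i^2)e_i^2\le r_i^2+8h_i.$$
Optimality of the fit gives $\sum_ir_i^2\le\sum_i(\theta^T\phi_i-Y_i)^2+|\theta|^2$. Jensen's inequality for the concave function $K\mapsto\operatorname{tr}[K(I+K)^{-1}]$ gives
$$\frac1n\,\mathbb E\sum_ih_i\le\operatorname{tr}[M_\phi(I+nM_\phi)^{-1}]\le\operatorname{tr}[M_\phi(I+lM_\phi)^{-1}].$$
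By exchangeability, $\mathbb Ee_i^2=\mathbb E(\hat\eta(X)-Y)^2$. Average over $i$ and subtract $\mathbb E(\eta(X)-Y)^2$. ∎

### A.3 Proof of Lemma 4

The argument is modeled on Barthe's transport proof of the reverse Brascamp–Lieb inequality [18]. Put $S=I-(I+L^TL)^{-1}$. Then $0\preceq S\prec I$ and $-\log\det(I-S)=F^*$. Proposition 1 gives
$$B^TW=B^TG=(I-S)L^TA,\qquad \sum_jw_jb_jb_j^T=B^TWB=S.\tag{4}$$

Let $\Xi=\xi-L^T\zeta$. By (4),
$$(I-S)(\Xi+L^TO)=(I-S)\xi+c\sum_jw_j\psi(b_j^T\xi)\,b_j.$$
The right side is the gradient of a strictly convex function of $\xi$, with Hessian
$$H=I-S+\sum_jw_jt_jb_jb_j^T,\qquad t_j=c\,\psi'(b_j^T\xi)>0.$$
So $(\Xi,O)$ determines $\xi$, and then $\zeta$. The map $(\xi,\zeta)\mapsto(\Xi,O)$ is therefore injective. Its Jacobian determinant is
$$\det\big(I+L^TA\operatorname{diag}(t_j)B\big)=\det H/\det(I-S),$$
which is bounded above and away from zero.

Write $\mathsf h$ for differential entropy. Subadditivity and a change of variables give
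$$\mathsf h(\Xi)+\mathsf h(O)\ge\mathsf h(\xi)+\mathsf h(\zeta)+F^*+\mathbb E\log\det H.$$
Since $\Xi\sim N(0,I+L^TL)$, we have $\mathsf h(\Xi)=\mathsf h(\xi)+F^*/2$. Thus
$$I(f;O)=\mathsf h(O)-\mathsf h(\zeta)\ge F^*/2+\mathbb E\log\det H.$$

Let $y$ be a unit eigenvector of $H$. By (4), its eigenvalue is a convex combination of $1,t_1,\dots,t_N$, with weights $y^T(I-S)y$ and $w_j(b_j^Ty)^2$. The logarithm of the eigenvalue is therefore at least $\sum_jw_j(b_j^Ty)^2\log t_j$. Summing over an orthonormal eigenbasis gives $\log\det H\ge\sum_jw_j\log t_j$.

Each $b_j^T\xi$ is standard normal, so $\mathbb E\log t_j=\frac12\log(2c^2/(\pi e))$. Finally, $\sum_jw_j=d$. ∎

### A.4 Proof of Lemma 5

We first show that a Gaussian observation is more capable than a binary label, in the sense of [19]. Let $\vartheta\in[-1,1]$ be random with mean $\bar\vartheta$. Let $Y\in\{\pm1\}$ have conditional mean $\vartheta/\sqrt3$, and let $V$ be $\vartheta$ plus independent standard Gaussian noise. We claim
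$$I(\vartheta;Y)\le\tfrac14\operatorname{Var}\vartheta\le I(\vartheta;V).\tag{5}$$

The divergence between sign variables with means $a$ and $b$ has second derivative $1/(1-a^2)$ in $a$. For $|a|,|b|\le1/\sqrt3$ it is therefore at most $\frac34(a-b)^2$. This proves the first inequality.

Hoeffding's lemma gives $\log\mathbb Ee^{s(V-\bar\vartheta)}\le s^2$. By the Donsker–Varadhan formula,
$$\mathrm{KL}\big(N(\vartheta,1)\,\|\,\mathrm{law}(V)\big)\ge\sup_s\{s(\vartheta-\bar\vartheta)-s^2\}=\tfrac14(\vartheta-\bar\vartheta)^2.$$
Averaging over $\vartheta$ proves the second inequality.

Now condition on $X_1,\dots,X_l$, which are independent of $f$, and put $\vartheta_i=Qf(X_i)$. Replace the labels $Y_i$ by Gaussian observations $V_i$, one at a time. By the chain rule and (5), applied conditionally on the other observations, no replacement decreases the information about $f$.

Let $\Sigma_f=\mathbb Eff^T$. The Gaussian maximum entropy bound and Jensen's inequality give
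$$I(f;\mathcal D)\le\tfrac12\mathbb E\log\det\Big(I+\Sigma_f^{1/2}\sum_iq(X_i)q(X_i)^T\Sigma_f^{1/2}\Big)\le\tfrac12F(\Sigma_f).$$
Raising the diagonal of $\Sigma_f$ to $1$ cannot decrease $F$. Hence $F(\Sigma_f)\le F^*$. ∎

### A.5 Proof of Theorem 6

**Upper bound.** Put $H=(I+l\Sigma M)^{-1}$ and $s=s_\Sigma$. Direct computation gives
$$l\bar\Sigma M=I-H,\qquad H\Sigma H^T+l\bar\Sigma M\bar\Sigma=\bar\Sigma.$$
The derivative of $\bar\Sigma$ in a direction $E$ is $HEH^T$.

For a labeling $f$, the matrix $ff^T+\operatorname{diag}(1-f_j^2)$ lies in $\mathcal C$. First-order optimality of $\Sigma$ therefore implies
$$\mathbb E\frac{(q^THf)^2}{s}\le\mathbb E\frac{q^TH\Sigma H^Tq}{s}.$$
At a point $x$, the estimate $\hat\eta(x)=\sum_iY_ik_{\bar\Sigma}(x,X_i)$ has bias $-q^THf$ and variance at most $l\,q^T\bar\Sigma M\bar\Sigma q$. Hence
$$\mathbb E\frac{(\hat\eta-\eta)^2}{s}\le\mathbb E\frac{q^T\bar\Sigma q}{s}\le v.$$
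By Cauchy–Schwarz, $\mathbb E|\hat\eta-\eta|\le v$. This bounds the excess error of $\operatorname{sign}\hat\eta$.

**Lower bound.** We use a van Trees type argument. Now choose $\Sigma\in\mathcal C$ to maximize $v_0=\mathbb E|a(X)|$, where $a=\bar\Sigma^{1/2}q$. The choice $\Sigma=\mathbf 1\mathbf 1^T$ shows that $v_0\ge(l+1)^{-1/2}$. Thus $v\le v_0+l^{-1/2}\le3v_0$. Also $v_0\le1$ and $\mathbb Eaa^T\preceq I/l$, and the rows of $\bar\Sigma^{1/2}$ have norm at most $1$.

Set $\delta=v_0/10$, $\kappa=2\sqrt{\log(1/\delta)}$ and $\gamma=1/(8\kappa)$. For a standard Gaussian vector $\xi$, obtain $f$ by clipping each coordinate of $\bar\Sigma^{1/2}\xi$ to $[-\kappa,\kappa]$ and multiplying by $\gamma$. Write
$$\eta(x)=\gamma\big(a(x)^T\xi-r(x,\xi)\big).$$
Each coordinate is clipped with probability at most $e^{-\kappa^2/2}=\delta^2$. Since $q(x)$ is a probability vector, $\mathbb E|r|\le\delta$, and $\Gamma=\mathbb E\,\nabla_\xi r\,\nabla_\xi r^T$ has trace at most $\delta^2$.

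Let $\hat\xi=\mathbb E[\xi\mid\mathcal D]$, where $\mathcal D$ is the labeled sample. By Gaussian integration by parts, $\hat\xi$ is the posterior mean of the gradient of the log-likelihood. Using Jensen's inequality, $|\eta|\le1/8$ and $\gamma\le1/8$, we get
$$\mathbb E\,\hat\xi\hat\xi^T\preceq l\,\mathbb E\frac{\nabla_\xi\eta\,\nabla_\xi\eta^T}{1-\eta^2}\preceq\frac1{25}(I+l\Gamma).$$
For an independent test point $X$, it follows that
$$\mathbb E|a(X)^T\hat\xi|\le\tfrac15\Big(v_0+\sqrt{l\operatorname{tr}(\Gamma\,\mathbb Eaa^T)}\Big)\le\tfrac15(v_0+\delta).$$
So every classifier has $\mathbb E\,\hat c\eta\le\gamma\big((v_0+\delta)/5+\delta\big)$, whereas $\mathbb E|\eta|\ge\gamma(\sqrt{2/\pi}\,v_0-\delta)$. Half the difference is at least
$$0.1889\,\gamma v_0\ge\frac{v_0}{85\sqrt{\log(10/v_0)}}.$$
The last expression increases with $v_0$, and $v_0\ge v/3$. ∎

### A.6 Proof of Theorem 7

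**Part (a).** Regard $Q$ as a map from $L^2(\mu)$ to $L^2(p)$, so that $T=QQ^*$. Projecting $1_\Omega Qf$ onto the chosen eigenfunctions leaves squared error at most $\lambda_{t+1}(1_\Omega T1_\Omega)$, and the coefficient vector has norm at most $1$. The complement of $\Omega$ contributes at most $p(\Omega^c)$. By Lemma 3, the risk is at most the infimum of (3) plus $2/l$. It remains to exhibit a good pair $(\Omega,t)$.

Let $\Pi$ project onto the eigenvectors of $LL^T$ with eigenvalue at least $1$. Its rank is at most $2d$, and $I-\Pi\preceq2(I+LL^T)^{-1}$. Under the isometry $Ag\mapsto\sqrt l\,Qg$, its range corresponds to a subspace $V\subset L^2(p)$ such that
$$l\operatorname{dist}(Qg,V)^2\le2g^TGg\le2\sum_jw_jg_j^2\quad\text{for all }g.\tag{6}$$

Put $\epsilon=d/l$ and $\lambda=4\epsilon^{1/3}$, and define
$$J=\{j:w_j>l\lambda\mu_j/8\},\qquad\Omega=\{x:Q1_J(x)\le\lambda/4\}.$$
Since $\sum_jw_j=d$, we have $\mu(J)\le8\epsilon/\lambda$. Markov's inequality then gives $p(\Omega^c)\le32\epsilon/\lambda^2=2\epsilon^{1/3}$.

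Let $g$ have unit norm in $L^2(\mu)$. Pointwise, $(Q(g1_J))^2\le Q1_J\cdot Q(g^2)$, so $\|1_\Omega Q(g1_J)\|^2\le\lambda/4$. By (6), $\operatorname{dist}(Q(g1_{J^c}),V)^2\le\lambda/4$. Hence $1_\Omega Qg$ is within $\sqrt\lambda$ of $1_\Omega V$. With $t=\dim V$, this gives $\lambda_{t+1}(1_\Omega T1_\Omega)\le\lambda$.

Since $1/2\le d\le l$, the risk is at most
$$6\epsilon^{1/3}+16\epsilon+2/l\le26\epsilon^{1/3}\le86\,(R^*)^{1/3},$$
where the last step uses Theorem 2.

**Part (b).** Two common clean points will carry a hidden sign pattern. Rare clean points will cancel its effect on the $m$-view law.

*Common points.* The observations are a symbol $0$ and the pairs $(i,a)\in\{1,\dots,2l\}\times\{\pm1\}$. For a hidden $s\in\{\pm1\}^{2l}$ and $b=\pm1$, let $U_b$ be uniform on $\{(i,bs_i):i\le2l\}$. The average $U=(U_++U_-)/2$ does not depend on $s$. For $r\in(0,1)$ to be chosen, put
$$P_b=(1-r)\delta_0+rU_b,\qquad P_0=\tfrac12(P_++P_-),\qquad\rho_0=\tfrac12(\delta_0+U).$$
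The common point $b$ has noise law $P_b$.

*Rare points.* A rare point is a tuple $z=(x_1,\dots,x_K)$ of observations, with noise law $P_z=K^{-1}\sum_i\delta_{x_i}$. Let $\nu$ draw $K$ uniformly from $\{1,\dots,m\}$, and then draw the $x_i$ independently from $\rho_0$.

Suppose for a moment that $K$ is fixed and the $x_i$ are drawn from some law $\rho$. We use the fact that $\mathbb EP_z^{\otimes m}$ is a polynomial in $1/K$, as in [20]. To see it, group the $m$ views by the index they select. A given partition into $t$ groups has probability
$$K^{t-m}\prod_{i=1}^{t-1}(1-i/K),$$
and the law of the views given the partition does not depend on $K$. So the polynomial has degree at most $m-1$, and its value at $1/K=0$ is $\rho^{\otimes m}$.

Lagrange interpolation gives numbers $\ell_1,\dots,\ell_m$, depending only on $m$, such that
$$\rho^{\otimes m}=\int P_z^{\otimes m}g_\rho(z)\,d\nu(z),\qquad g_\rho(z)=m\,\ell_K\prod_{i=1}^K\frac{\rho(x_i)}{\rho_0(x_i)}.\tag{7}$$

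Let $g=\frac12(g_{P_+}+g_{P_-})-g_{P_0}$. Comparing total masses in (7) shows $\int g\,d\nu=0$. We can write $P_b/\rho_0=\alpha+b\beta$, with $\alpha=P_0/\rho_0$, $|\alpha|\le2$ and $|\beta|\le2r$. When the products in $g$ are expanded, all terms with fewer than two factors $\beta$ cancel. Thus $|g|\le\kappa r^2$ for some $\kappa\ge1$ depending only on $m$.

*The model.* Set $r=l^{-1/3}/(4\kappa)$ and $\epsilon=\kappa r^2$. Give each common point mass $(1-\epsilon)/2$. Give the rare points the measure $(\epsilon-(1-\epsilon)g)\nu$, which is nonnegative and has total mass $\epsilon$. By (7), the $m$-view law is
$$(1-\epsilon)P_0^{\otimes m}+\epsilon\int P_z^{\otimes m}d\nu,$$
which does not depend on $s$.

In particular $p=(1-\epsilon)P_0+\epsilon\rho_0$, so $r/2\le\Pr(X\ne0)\le2r$. Given $X=(i,a)$, the clean point is rare with a probability that does not depend on $(i,a)$ and is at most $\kappa r\le1/4$. Otherwise it is the common point $as_i$.

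*A learner that knows $s$.* For every labeling, $|\eta(i,a)-f(as_i)|\le2\kappa r$. Take as features the indicators of $\{0\}$ and of the supports of $U_+$ and $U_-$. They approximate $\eta$ with coefficients in $[-1,1]$ and squared error at most $8\kappa^2r^3\le1/l$. Lemma 3 gives $R^*\le(1+3+24)/l$.

*A learner that does not.* Draw $s$ uniformly. Let $f(b)=b$ on the common points and $f=0$ on the rare ones. Then $\eta(0)=0$ and $\eta(i,a)=\gamma as_i$ for a constant $\gamma\ge3/4$. At least half of the indices $i$ are absent from the labeled sample, and their signs remain uniform given that sample. The average risk is therefore at least $\frac9{16}\cdot\frac r2\cdot\frac12\ge r/8$. Take $c_m=1/(32\kappa)$. ∎

### A.7 Proof of Theorem 8

Constant labelings reproduce the model with one center. So $R^*\ge1/(70l)$, by Theorem 2 and Proposition 1.

**Transfer between models.** Consider the convex set
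$$K_\mu=\Big\{\int k(\cdot,z)f(z)\,d\mu(z):|f|\le1\Big\}\subset L^1.$$
Its support function at $h\in L^\infty$ is $\int|Ph|\,d\mu$. By the Hahn–Banach theorem, $K_\mu$ and $K_\nu$ are within Hausdorff distance $\Delta$. Taking $h$ to be an indicator shows that the two marginals of $X$ are within $2\Delta$ in $L^1$.

The density of $(X,Y)$ is $\frac12(p(x)+y\,p(x)\eta(x))$, and $p\eta$ ranges over $K_\mu$. So each law of $(X,Y)$ in either model is within total variation $3\Delta/2$ of the set of such laws in the other.

The excess risk is the expected square loss, which involves $l+1$ examples, minus the least possible loss, which involves one. Losses lie in $[0,4]$. Hence the worst-case risks of any learner in the two models differ by at most $6(l+2)\Delta\le18l\Delta$. Theorem 2 for $\nu$ now gives
$$R(\mathcal A_\nu)\le315(R^*+18l\Delta)+18l\Delta.$$

**Part (a).** We use the truncation from soft covering [21]. Let $\tilde k=k\,1\{k\le ap\}$ and $\tilde Ph(z)=\int h(x)\tilde k(x,z)\,dx$. Let $\Psi$ be $1$-Lipschitz on $[-1,1]$ with $\Psi(0)=0$, and let the $\sigma_i$ be independent random signs. Symmetrization and the contraction principle [22], each costing a factor $2$, give
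$$\mathbb E\sup_{|h|\le1}\Big|\int\Psi(\tilde Ph)\,d(\nu-\mu)\Big|\le4\,\mathbb E\int\Big|\frac1u\sum_i\sigma_i\tilde k(x,Z_i)\Big|dx\le4\sqrt{a/u}.\tag{8}$$
The last step uses $\mathbb E\,\tilde k(x,Z)^2\le a\,p(x)^2$.

Take $\Psi(t)=|t|$. For every $|h|\le1$ we have $|Ph(z)-\tilde Ph(z)|\le\Pr(k(X,z)>ap(X)\mid Z=z)$. Integrating this against $\mu$ and against $\nu$ gives the second term in (a).

**Part (b).** Put $j=l^4$, and consider $j$ noisy copies of $z$. The expectation of $|j^{-1}\sum_ih(X_i)|$ is within $j^{-1/2}$ of $|Ph(z)|$. The mean of the copies is sufficient for $z$. Therefore
$$\Delta\le2j^{-1/2}+\|(\mu-\nu)*N(0,I/j)\|_{L^1}.$$

Suppose $\nu$ is also supported in $\{|z|\le r\sqrt D\}$. Each convolution has mass at most $1/j$ outside the ball of radius $(r+1)\sqrt D$. That ball has volume at most $(2\pi e(r+1)^2)^{D/2}$. Write $\chi$ for characteristic functions, and let $\omega\sim N(0,jI/2)$. Cauchy–Schwarz on the ball and Plancherel's identity give
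$$\Delta\le4j^{-1/2}+\big(e(r+1)^2j/2\big)^{D/4}\big(\mathbb E_\omega|\chi_\mu-\chi_\nu|^2\big)^{1/2}.$$

From the noisy unlabeled points, form the unbiased estimate $\tilde\chi(\omega)=e^{|\omega|^2/2}u^{-1}\sum_te^{\mathrm i\omega^TX_t}$ of $\chi_\mu$. Define the seminorm
$$\|g\|_*^2=\mathbb E_\omega\big[|g(\omega)|^2\,1\{|\omega|^2\le\tfrac12\log u\}\big].$$
Then $\mathbb E\|\tilde\chi-\chi_\mu\|_*\le u^{-1/4}$.

Fix a weakly dense sequence of finitely supported laws on $\{|z|\le r\sqrt D\}$. Let $\nu$ be its first member that minimizes $\|\chi_\nu-\tilde\chi\|_*$ to within $u^{-1/4}$. Then $\mathbb E\|\chi_\nu-\chi_\mu\|_*\le3u^{-1/4}$.

Since $\mathbb Ee^{|\omega|^2/(2j)}=2^{D/2}$, the omitted frequencies have probability at most $2^{D/2}u^{-1/(4j)}$. On them, $|\chi_\mu-\chi_\nu|\le2$. Altogether,
$$\mathbb E\Delta\le4/l^2+5\big(e(r+1)^2j\big)^{D/4}u^{-1/(8j)}.$$
The stated condition on $u$ makes the last term at most $1/l^2$. ∎

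### A.8 Proof of Theorem 9

**Construction.** Fix a small $\theta\in(0,1/2)$, to be chosen in terms of $l$. Split the coordinates into $J=\lceil\theta^{-3/2}\rceil$ blocks of length $n=\lfloor D/J\rfloor$. Any remaining coordinates of $Z$ are zero. All limits below are as $D\to\infty$.

On one block, let $\mu_0$ be uniform on $\{\pm\theta\}^n$, and let $p_0$ be its noisy density. Put $\iota(z,x)=\log(k(x,z)/p_0(x))$. Given $Z=z$, the variable $\iota(z,X)$ is a sum of $n$ independent, identically distributed terms whose law does not depend on $z$. That law is continuous, has finite positive variance, and has mean $I_0\in(0,\theta^2/2]$.

Define $\tau$ by $\Pr(\iota>\tau)=\theta$. Put $\gamma=n^{1/4}$ and $N=\lceil e^{\tau+\gamma}\rceil$. By the central limit theorem,
$$\tau=nI_0+O(\sqrt n),\qquad\Pr(\iota>\tau+2\gamma)\to\theta.$$

Draw two independent codebooks $C_+$ and $C_-$, each of $N$ independent points from $\mu_0$. Let $\mu_\pm$ be their empirical measures. The codebooks are disjoint with probability tending to one, since $N^22^{-n}\to0$. To generate $Z$, choose a uniform sign $b$ and draw the $J$ blocks independently from $\mu_b$.

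**The sign can be decoded.** Let $\hat b(x)=1$ if some block $x'$ of $x$ and some $z\in C_+$ have $\iota(z,x')>\tau+2\gamma$. Otherwise let $\hat b(x)=-1$.

When $b=1$, the error probability is at most $(1-\theta+o(1))^J$, for every codebook. When $b=-1$, the observation is independent of $C_+$. Since $\int e^{\iota(z,x')}d\mu_0(z)=1$, Markov's inequality bounds the error probability, averaged over codebooks, by $JNe^{-\tau-2\gamma}\to0$. So with probability tending to one,
$$\Pr(\hat b\ne b)\le e_\theta:=2e^{-1/\sqrt\theta}.\tag{9}$$

**Little else can be predicted.** Work first on one block, with $|h|\le1$. For one coordinate under $\mu_0$, the squared maximal correlation between input and output is $\mathbb E\tanh^2(\theta X_1)\le2\theta^2$. Taking independent copies of a pair does not change its maximal correlation [23]. Hence $\operatorname{Var}_{\mu_0}(Ph)\le2\theta^2$.

Define $\tilde P$ as in A.7, for $\mu_0$ and $a=e^\tau$. Then $|Ph-\tilde Ph|\le\theta$ on $\{\pm\theta\}^n$. Apply (8) with $\Psi(t)=t$ and with $\Psi(t)=t^2/2$, noting that $a/N\to0$. The variances of $\tilde Ph$ under $\mu_\pm$ and under $\mu_0$ then differ by $o(1)$ in probability, uniformly in $h$. So with probability tending to one,
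$$\operatorname{Var}_{\mu_\pm}(Ph)\le\big((2+\sqrt2)\theta+o(1)\big)^2\le16\theta^2\quad\text{for all }|h|\le1.$$

Now let $|h|\le1$ on $\mathbb R^D$. With all but one block of $z$ fixed, $Ph$ equals $Ph'$ for a one-block function $|h'|\le1$. The Efron–Stein inequality gives
$$\operatorname{Var}(Ph(Z)\mid b)\le16J\theta^2\le32\sqrt\theta.\tag{10}$$
Our family consists of the models whose codebooks are disjoint and satisfy (9) and (10).

**Part (i).** For a labeling $f$, let $\bar f_b=\mathbb E[f(Z)\mid b]$. For every $|h|\le1$,
$$\mathbb E\,h(X)\big(\eta(X)-\bar f_{\hat b(X)}\big)\le2e_\theta+\mathbb E\operatorname{Cov}(Ph(Z),f(Z)\mid b)\le2e_\theta+6\theta^{1/4}.$$
This bounds the $L^1(p)$ norm of $\eta-\bar f_{\hat b}$, a function bounded by $2$. Therefore $\|\eta-\bar f_{\hat b}\|^2\le4e_\theta+12\theta^{1/4}$.

Choose $\theta$ so that this is at most $1/l$ and $e_\theta\le1/16$. Lemma 3, with the indicators of $\{\hat b=1\}$ and $\{\hat b=-1\}$ as features, gives $R^*\le(1+2+16)/l$.

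**Part (ii).** Put $c=I_0/(2J)$ and $Y=b$. First draw the codebooks without conditioning. Each example uses $J$ uniform indices from $\{1,\dots,N\}$. The indices of the test point are distinct, and absent from the training set, with probability at least
$$1-J^2(e^{cD}+1)/N\to1.$$
On this event the test blocks are fresh draws from $\mu_0$, whichever sign was chosen. The test label is then independent of the test input and the training data taken together, including the clean training points. So every learner has average square loss at least $1-o(1)$, and every classifier has average error at least $1/2-o(1)$.

Conditioning the codebooks to lie in our family changes these averages by $o(1)$. Within the family, $b$ is a function of $Z$, so it is a valid labeling. By (9), the optimal square loss is at most $4e_\theta\le1/4$ and the optimal error is at most $1/16$. Subtracting these proves (ii) for large $D$. ∎
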